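# Positive Definite Vertex Blocks for the Inverse Mean-Ratio Metric: A Proof Without Computing the Hessian

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a simpler proof of a theorem of Munson [10]: on a mesh of positively oriented tetrahedra, the Hessian of the inverse mean-ratio objective has positive definite diagonal blocks. The block Jacobi preconditioner built from these blocks is therefore positive definite. As in [10], the ideal element is any positively oriented tetrahedron, and the exponent $\alpha$ of the determinant is any number in $[0,1]$. The proof in [10], which builds on the triangular case [9], has three parts. It reduces to one vertex by permutations, obtains convexity by bounding an auxiliary supremum, and computes the Hessian to show that it is invertible.

Shorter arguments come from nonlinear elasticity. The energy $\|T\|_F^2/\det(T)^{2/3}$ is known to be polyconvex [2, 6], and polyconvexity implies convexity in each vertex of a simplex; see, for example, [3, Remark 5.5]. For meshes, Garanzha et al. [5, Section 4.1 and Appendix B] prove polyconvexity, and the definiteness of a modified Hessian, by taking a Schur complement. The closest earlier work is that of Liu, Yao, Huang, and Shen [8, (12)–(15)]. Their formula for the Hessian shows that the second derivative of this energy in a rank-one direction $H$ is

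$$\det(T)^{-2/3}\left(2\left\|H-\tfrac23\theta T\right\|_F^2+\tfrac29\theta^2\|T\|_F^2\right),\qquad \theta=\operatorname{tr}(T^{-1}H).$$

Moving one vertex is a rank-one change, so this identity gives the theorem for $\alpha=2/3$. The same calculation can be carried out for the other exponents. It is the simplest earlier route that we know.

Each of these arguments calculates second derivatives and then rearranges them to reveal their sign. Our proof omits both steps. It uses no formula for a derivative of the metric or of the determinant, completes no square, and has no separate cases for $\alpha$. Instead, we clear the denominator and use the fact that a nonconstant affine function has a root.

**Proposition 1.1** *Let $f$ be a polynomial of degree two that is positive on all of $\Re$. Let $g$ be positive, concave, and twice continuously differentiable on an open interval containing $0$. Then $(f/g)''(0)>0$.*

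**Proof:** Let $g_0+g_1t+g_2t^2$ and $h_0+h_1t+h_2t^2$ be the second-order Taylor polynomials at $0$ of $g$ and $h=f/g$. Then $g_0>0$, $h_0>0$, and $g_2\le 0$. The product $gh=f$ is quadratic and so equals its own second-order Taylor polynomial. That is,

$$f(t)=(g_0+g_1t)(h_0+h_1t)+(g_0h_2+g_2h_0)\,t^2\qquad\text{for all } t\in\Re.$$

Suppose that $h_2\le 0$. Then

$$0<f(t)\le (g_0+g_1t)(h_0+h_1t)\qquad\text{for all } t\in\Re.$$

Neither factor on the right has a root, so both are constant. Hence $f$ is bounded, which is impossible for a polynomial of degree two. Thus $h''(0)=2h_2>0$. $\Box$

The proposition is related to the classical fact that the square of a nonnegative convex function, divided by a positive concave function, is convex; see Bector [1]. We do not use that fact, which would give only a semidefinite Hessian, or any other result cited above.

Section 2 defines the metric and the preconditioner. Section 3 describes the numerator and the determinant when a single vertex moves. Section 4 applies Proposition 1.1 to one element, and Section 5 sums over the mesh.

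## 2 Metric Description

We use the inverse mean ratio [7] measured against an ideal element [4], in the notation of [10]. A tetrahedron with vertices $a,b,c,d\in\Re^3$ has the incidence matrix

$$A=\begin{bmatrix} b-a & c-a & d-a\end{bmatrix}.$$

Write $W$ for the incidence matrix of the ideal element. We assume throughout that $\det(W)>0$.

Let $v$ be any one of the four labels $a,b,c,d$. Denote by $A_v(x)$ the matrix $AW^{-1}$ obtained when vertex $v$ is placed at $x\in\Re^3$ and the other three vertices stay fixed. Set

$$\Omega_v=\left\{x\in\Re^3 \mid \det(A_v(x))>0\right\},\qquad m_v(x)=\frac{\|A_v(x)\|_F^2}{\det(A_v(x))^\alpha}\quad\text{for } x\in\Omega_v.$$

The usual scale-invariant inverse mean ratio is $m_v/3$ with $\alpha=2/3$.

A mesh consists of a finite set $V$ of vertices and a set $E$ of elements. Each element is an ordered list of four distinct vertices, and each vertex belongs to at least one element. Given coordinates $x\in\Re^{3\times|V|}$ with columns $x_i$, let $A_e(x)$ be the matrix $AW^{-1}$ of element $e$. Where all the determinants are positive, the objective function is

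$$F(x)=\sum_{e\in E}\frac{\|A_e(x)\|_F^2}{3\det(A_e(x))^\alpha}.$$

The block Jacobi preconditioner is the block diagonal matrix formed from the $3\times3$ matrices $\nabla^2_{x_i,x_i}F(x)$. Blocks belonging to fixed boundary vertices may be kept or deleted.

## 3 Single-Vertex Properties

The two observations in this section hold for each of the four choices of $v$. They are all the geometry that the proof needs.

**Lemma 3.1** *The function $\det(A_v(x))$ is affine in $x$. In particular, $\Omega_v$ is open and convex.*

**Proof:** Each of $b$, $c$, and $d$ occurs in only one column of $A$. The same is true of $a$ after the first column is subtracted from the other two, which does not change $\det(A)$. The determinant is linear in each column, and $\det(W^{-1})$ is a constant. $\Box$

**Lemma 3.2** *Let $x\in\Omega_v$, and let $u\in\Re^3$ be nonzero. Then $f(t)=\|A_v(x+tu)\|_F^2$ is a polynomial of degree two that is positive on all of $\Re$.*

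**Proof:** The incidence matrix is a nonconstant affine function of $t$, and so is its product with the invertible matrix $W^{-1}$. The sum of the squares of the entries therefore has degree exactly two. If $f(t)=0$, then the incidence matrix vanishes and all four vertices coincide. But the three fixed vertices are distinct, because the element has nonzero volume at $t=0$. $\Box$

## 4 Convexity Properties

We now obtain convexity and definiteness together. The next statement contains Theorem 4.5, Lemma 5.1, and Corollaries 5.2 and 5.3 of [10].

**Theorem 4.1** *Let $\det(W)>0$ and $0\le\alpha\le1$, and let $v$ be any vertex of the element. Then $\nabla^2 m_v(x)$ is positive definite at every $x\in\Omega_v$, and $m_v$ is positive and strictly convex on $\Omega_v$.*

**Proof:** Fix $x\in\Omega_v$ and $u\ne0$, and put

$$f(t)=\|A_v(x+tu)\|_F^2,\qquad g(t)=\det(A_v(x+tu))^\alpha .$$

By Lemma 3.1, near $t=0$ the function $g$ is the concave function $s\mapsto s^\alpha$ composed with a positive affine function. Hence $g$ is positive, concave, and smooth there. Lemma 3.2 supplies the hypothesis on $f$ in Proposition 1.1, so

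$$u^T\nabla^2m_v(x)\,u=(f/g)''(0)>0 .$$

Also, $m_v(x)=f(0)/g(0)>0$. Strict convexity follows because the Hessian is positive definite throughout the convex set $\Omega_v$. $\Box$

## 5 Preconditioner Properties

Summing over the elements gives the main result of [10], stated there as Corollary 5.4.

**Corollary 5.1** *Let $\det(W)>0$ and $0\le\alpha\le1$, and suppose that $x\in\Re^{3\times|V|}$ satisfies $\det(A_e(x))>0$ for every $e\in E$. Then each block $\nabla^2_{x_i,x_i}F(x)$ is positive definite, and so is the block Jacobi preconditioner.*

**Proof:** An element that does not contain vertex $i$ contributes zero to the $i$th block. An element that contains it in position $v$ contributes $\frac13\nabla^2m_v(x_i)$, which is positive definite by Theorem 4.1. There is at least one such element, so the block is positive definite. A block diagonal matrix with positive definite blocks is positive definite. $\Box$

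The argument uses the dimension only to ensure that at least two vertices stay fixed. It uses the exponent only through the concavity of $s^\alpha$. Theorem 4.1 and Corollary 5.1 therefore hold, with the same proofs, for $n$-simplices in $\Re^n$ for every $n\ge2$, including the triangles of [9]. They also hold when $\det(\cdot)^\alpha$ is replaced by $\psi(\det(\cdot))$, for any positive, concave, twice continuously differentiable function $\psi$ on $(0,\infty)$.
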